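# A Short Convergence Proof for the On-line Design of Physical Watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the procedure of Liu, Yan, Mo and Johansson that learns a watermark for detecting replay attacks on an unknown linear Gaussian system. We keep their assumptions: the system is stable, controllable and observable, has known order and distinct eigenvalues, and is not attacked during learning, and the eigenvalue that determines the optimal watermark is simple. We give a short, complete proof that the watermark covariance converges almost surely to the optimal one when the exploration decays as $k^{-\beta}$ with $0<\beta<1$. The probabilistic part rests on one lemma, which replaces the terms of a time average by their predictions. The same argument shows that the parameter errors are $o(k^{-r})$ for every $0\le r<(1-\beta)/2$.

## I. Introduction

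The operator of a cyber-physical system sees the plant only through its sensors. An adversary who substitutes old readings for current ones can therefore hide what the plant is doing. Physical watermarking counters this attack by injecting a private random input and testing whether the readings respond to it.

The best watermark depends on the plant model. Its covariance typically has rank one, so it does not excite every input direction. An on-line design must let its exploration vanish and still identify the plant, using inputs whose covariances depend on the past data.

### A. Previous Work

Mo and Sinopoli [2] proposed watermarking against replay attacks, and optimal designs for known plants were developed in [3], [4]. Liu *et al.* [1] treated unknown plants. Their main result, stated in four parts as Theorems 4–7, is the almost sure convergence of the estimates and of the watermark covariance.

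For the Markov parameters, they expand fourth moments with a vector form of Isserlis' formula and apply Chow's strong law [7]. Only lag zero is written out. For the noise covariance, they show that an adaptive recursion tracks an ideal one, and then appeal to Lyons' strong law for weakly correlated variables [8]. The moment estimates for that step are omitted.

The journal version [5] allows repeated eigenvalues of a diagonalizable system matrix and obtains convergence rates. It estimates the noise covariance differently, from the residuals left by a reconstructed watermark response. Its proof splits the sum at lag $\tau$ into $\tau+1$ martingales, bounds the reconstruction error, and builds another martingale from a Lyapunov operator. (This description of its appendix is from memory.) Lu and Mo [6] use related correlation estimates in dual control.

The tools used below are classical. The one-step case of Lemma 2 is essentially the martingale strong law [7], and its iteration is the telescoping of conditional expectations familiar from mixingales [9]. Finding a sample covariance from its Lyapunov equation is standard for autoregressions; see, e.g., [10]. The rank argument in Theorem 2 and the Schur complement bound (6) come from [1]. The rank-one optimizer in Lemma 1 is known from [1], [3], and rates of the kind proved here were first obtained in [5].

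### B. Outline

Our aim is to prove the whole convergence result of [1], for the estimators of [1], without using any of its lemmas. The simplifications are the following:

1. All lags of the Markov parameters are handled by one conditional expectation. No Gaussian moment formula or splitting into subsequences is needed.
2. For the noise covariance, we show that the estimator and the centered outer product of the state satisfy the same linear equation *in time average*. The adaptive covariance cancels on subtraction. This removes the ideal recursion, the tracking estimate, and all bounds on correlations between different times.
3. The same lines give the rates. A reader interested only in convergence can set $r=0$ in Theorems 1–4.

Sections II and III describe the model and the optimal watermark. In Section IV, Theorems 1–4 correspond to Theorems 4–7 of [1]. Remarks 1 and 2 list the conventions we fix and the slips we correct in the printed statements. Section V concludes, and the appendices contain the two probabilistic proofs.

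### Notations

$\|\cdot\|$ is the Frobenius norm. $M^T$ is the transpose without conjugation, and $M^*$ is the conjugate transpose. Constants in almost sure estimates may depend on the sample path. *Smooth* means continuously differentiable in real and imaginary parts, so a smooth map preserves errors of order $o(k^{-r})$ for $r\ge0$.

We use three textbook facts; for the first two see [11, Ch. 12].

- A martingale bounded in $L^2$ converges almost surely.
- If $0<b_k\uparrow\infty$ and $\sum a_k/b_k$ converges, then $\sum_{t\le k}a_t=o(b_k)$ (Kronecker's lemma).
- A simple root of a polynomial, and the projector belonging to a simple eigenvalue of a symmetric matrix, depend smoothly on the coefficients (implicit function theorem).

## II. Problem Formulation

The plant is

$$x_{k+1}=Ax_k+B\phi_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and watermark $\phi_k=U_k^{1/2}\zeta_k\in\mathbb R^p$. The vectors $x_0,w_k,v_k,\zeta_k$ $(k\ge0)$ are mutually independent centered Gaussians. Their covariances are $\Sigma$, $Q>0$, $R>0$ and $I$, where

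$$\Sigma=A\Sigma A^T+Q. \tag{2}$$

The covariance $U_k$ is a measurable function of $y_0,\dots,y_k,\phi_0,\dots,\phi_{k-1}$.

Let $\mathcal F_k$ be generated by $x_0$, by $v_t$ for $t\le k$, and by $w_t,\zeta_t$ for $t<k$. Write $\mathbb E_k=\mathbb E(\,\cdot\mid\mathcal F_k)$. Then $x_k,y_k,U_k$ are $\mathcal F_k$-measurable, $\mathbb E_k\phi_k=0$, and $\mathbb E_k(\phi_k\phi_k^T)=U_k$.

**Assumption 1.** All eigenvalues of $A$ lie in the open unit disk, $(A,B)$ is controllable, and $(A,C)$ is observable.

## III. Physical Watermarking Scheme

This section recalls the design that the on-line procedure should learn. For a watermark covariance $U$, put

$$H_\tau=CA^\tau B,\qquad \mathscr W=C\Sigma C^T+R,\qquad \mathscr U=\sum_{\tau\ge0}H_\tau UH_\tau^T .$$

The response to the watermark is $\gamma_k=\sum_{t=0}^kH_t\phi_{k-t}$. The detector of [1] compares with a threshold the statistic

$$g_k^{\rm opt}=(y_k-\gamma_{k-1})^T\mathscr W^{-1}(y_k-\gamma_{k-1})-y_k^T(\mathscr W+\mathscr U)^{-1}y_k. \tag{3}$$

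Fix a budget $\delta>0$ and a cost matrix $X=\begin{bmatrix}X_{yy}&X_{y\phi}\\X_{\phi y}&X_{\phi\phi}\end{bmatrix}>0$. As in [1], the optimal covariance $U$ is the maximizer in

$$\max\{\operatorname{tr}(V\mathcal P):\ V\ge0,\ \operatorname{tr}(V\mathcal X)\le\delta\}, \tag{4}$$

where

$$\mathcal P=\sum_{\tau\ge0}H_\tau^T\mathscr W^{-1}H_\tau,\qquad
\mathcal X=\sum_{\tau\ge0}H_\tau^TX_{yy}H_\tau+H_0^TX_{y\phi}+X_{\phi y}H_0+X_{\phi\phi}. \tag{5}$$

Dropping the terms with $\tau\ge1$ and completing the square in $H_0$ gives

$$\mathcal X\ge S\triangleq X_{\phi\phi}-X_{\phi y}X_{yy}^{-1}X_{y\phi}>0. \tag{6}$$

This bound holds with any real square-summable sequence in place of $(H_\tau)$.

**Lemma 1.** *Consider (4) for any real symmetric $\mathcal P$ and $\mathcal X>0$. Every feasible $V$ satisfies $V\le\delta\mathcal X^{-1}$, so a maximizer exists. On the open set of pairs for which the largest eigenvalue of $\mathcal X^{-1}\mathcal P$ is simple and positive, the maximizer is unique, has rank one, and is smooth in $(\mathcal P,\mathcal X)$.*

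*Proof.* Substitute $V=\delta\mathcal X^{-1/2}D\mathcal X^{-1/2}$. The constraints become $D\ge0$ and $\operatorname{tr}D\le1$, which imply $D\le I$.

The symmetric matrix $\mathcal X^{-1/2}\mathcal P\mathcal X^{-1/2}$ has the same eigenvalues $\mu_1\ge\dots\ge\mu_p$ as $\mathcal X^{-1}\mathcal P$. In its orthonormal eigenbasis the objective is $\delta\sum_i\mu_iD_{ii}$. If $\mu_1$ is simple and positive, the maximum requires $D_{11}=1$ and all other $D_{ii}=0$. Since $D\ge0$, it is then the projector belonging to $\mu_1$, which is smooth. ∎

## IV. Main Results

Assumption 1 and the following assumption of [1] are in force from now on.

**Assumption 2.**

1. $A$ has $n$ distinct eigenvalues $\lambda_1,\dots,\lambda_n$.
2. The largest eigenvalue of $\mathcal X^{-1}\mathcal P$ is simple.
3. No attack occurs during learning.
4. The operator observes $y_k$ and knows $n$, $X$ and $\delta$.

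We also fix exponents $0\le\beta<1$ and $0\le r<(1-\beta)/2$.

### A. Inference on the Parameters

In this subsection $U_k$ may be chosen by any rule such that, for constant positive definite matrices $\underline M$ and $\overline M$,

$$(k+1)^{-\beta}\underline M\le U_k\le\overline M. \tag{7}$$

#### Inference on $H_\tau$

The Markov parameters are estimated by

$$H_{k,\tau}=\frac1{k+1}\sum_{t=\tau+1}^k y_t\phi_{t-\tau-1}^TU_{t-\tau-1}^{-1}.$$

**Theorem 1.** *If (7) holds, then $H_{k,\tau}-H_\tau=o(k^{-r})$ almost surely for every $\tau\ge0$.*

The proof is in Appendix A.

Let $\Pi_i$ be the spectral projector of $A$ for $\lambda_i$. Put $C_i=C\Pi_i$ and $\Omega_i=C_iB$, so that

$$C_iA=\lambda_iC_i,\qquad \sum_iC_i=C,\qquad H_\tau=\sum_i\lambda_i^\tau\Omega_i. \tag{8}$$

The modes are estimated by two least squares fits, as in Prony's method. First choose real coefficients $\alpha_{k,j}$ minimizing

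$$\sum_{\tau=0}^{2n-2}\Big\|H_{k,\tau+n}+\sum_{j=0}^{n-1}\alpha_{k,j}H_{k,\tau+j}\Big\|^2. \tag{9}$$

Let $\lambda_{k,1},\dots,\lambda_{k,n}$ be the roots of $x^n+\sum_j\alpha_{k,j}x^j$. For $k\ge1$, number them to minimize the displacement $\max_i|\lambda_{k,i}-\lambda_{k-1,i}|$. Then choose complex matrices $\Omega_{k,i}$ minimizing

$$\sum_{\tau=0}^{3n-2}\|H_{k,\tau}-\hat H_{k,\tau}\|^2,\qquad\text{where }\hat H_{k,\tau}\triangleq\sum_i\lambda_{k,i}^\tau\Omega_{k,i}. \tag{10}$$

In both fits we take the minimizer of least norm. All other ties in the procedure are broken by a fixed measurable rule. Every $\hat H_{k,\tau}$, $\tau\ge0$, is real: conjugating the $\Omega_{k,i}$ and exchanging the labels of conjugate roots gives another least-norm minimizer, and hence the same one.

**Theorem 2.** *Consider a sample path on which $H_{k,\tau}-H_\tau=o(k^{-r})$ for $0\le\tau\le3n-2$. After a permutation of the labels of the estimates that does not depend on $k$,*

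$$\lambda_{k,i}-\lambda_i=o(k^{-r}),\qquad \Omega_{k,i}-\Omega_i=o(k^{-r}).$$

*Proof.* A least squares solution $(G^*G)^{-1}G^*h$ is smooth in $(G,h)$ wherever the design matrix $G$ has full column rank.

With the exact $H_\tau$ in (9), the characteristic polynomial of $A$ gives zero residual, by the Cayley–Hamilton theorem. A null vector of the design matrix is a polynomial $q$ of degree less than $n$ such that $CA^aq(A)A^bB=0$ for $0\le a,b<n$. Observability and controllability give $q(A)=0$. Then $q$ has $n$ distinct roots, so $q=0$.

The fitted coefficients therefore have errors $o(k^{-r})$. So do the roots, suitably matched, because the $\lambda_i$ are simple. Keeping each label near the same eigenvalue from time $k-1$ to time $k$ has displacement $o(1)$. Any other numbering has displacement at least $\min_{i\ne j}|\lambda_i-\lambda_j|-o(1)$. Hence the matching is eventually constant.

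With the exact $H_\tau$ and $\lambda_i$ in (10), the $\Omega_i$ give zero residual by (8). For each matrix entry, the design matrix is a Vandermonde matrix with distinct nodes, so it has full column rank. Smoothness gives the second estimate. ∎

This permutation may depend on the path. It does not affect any sum over labels, and we apply it without further mention.

#### Inference on $\mathscr W$

Starting from $\mathscr U_{0,ij}=0$, define

$$\mathscr U_{k+1,ij}=\lambda_{k,i}\lambda_{k,j}\mathscr U_{k,ij}+\Omega_{k,i}U_k\Omega_{k,j}^T, \tag{11}$$

and set

$$\mathscr U_k=\sum_{i,j}\mathscr U_{k,ij},\qquad \mathscr W_k=\frac1{k+1}\sum_{t=0}^k(y_ty_t^T-\mathscr U_t).$$

**Theorem 3.** *If (7) holds, then $\mathscr W_k-\mathscr W=o(k^{-r})$ almost surely.*

The proof is in Appendix B.

The matrix $\mathscr W_k$ is symmetric, since $\mathscr U_{k,ij}^T=\mathscr U_{k,ji}$. If all $|\lambda_{k,i}|<1$ and $\operatorname{Re}\mathscr W_k$ is invertible, define $\mathcal P_k,\mathcal X_k$ by substituting $\hat H_{k,\tau}$ for $H_\tau$ and $\operatorname{Re}\mathscr W_k$ for $\mathscr W$ in (5). Otherwise keep the previous values, with $\mathcal P_{-1}=I$ and $\mathcal X_{-1}=X_{\phi\phi}$.

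By Theorems 1–3, almost surely the first case applies for all large $k$. Summing the geometric series writes $\mathcal P_k,\mathcal X_k$ as rational functions of the estimates. The denominators are $1-\lambda_{k,i}\lambda_{k,j}$ and $\det\operatorname{Re}\mathscr W_k$, whose limits are nonzero. Thus (7) implies

$$\mathcal P_k-\mathcal P=o(k^{-r}),\qquad \mathcal X_k-\mathcal X=o(k^{-r})\quad\text{almost surely}. \tag{12}$$

**Remark 1.** These are the estimators of [1] with two misprints corrected. There, (10) appears as a maximization, and the unknown $\Omega_i$ appears in place of $\Omega_{k,i}$ in (11) and in $\mathcal X_k$. We have also fixed what [1] leaves unspecified: initial values, ties, root labels, and the treatment of non-real or undefined estimates. Keeping the previous values when the fitted roots are unstable is the rule used in [5].

### B. Watermarking Signal and Detector Design

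Let $U_{k,*}$ be a maximizer of (4) with $\mathcal P_k,\mathcal X_k$ in place of $\mathcal P,\mathcal X$. The on-line design is

$$U_0=\delta I,\qquad U_{k+1}=U_{k,*}+\delta(k+1)^{-\beta}I. \tag{13}$$

**Theorem 4.** *Under Assumptions 1 and 2, with $0\le\beta<1$, the design (13) satisfies on every sample path*

$$\delta(k+1)^{-\beta}I\le U_k\le\delta(S^{-1}+I). \tag{14}$$

*Moreover, $U_{k,*}-U=o(k^{-r})$ almost surely for every $0\le r<(1-\beta)/2$. In particular, if $0<\beta<1$, then $U_k\to U$ almost surely.*

*Proof.* The initial value $X_{\phi\phi}$ is at least $S$, and by (6) so is every updated $\mathcal X_k$. Lemma 1 gives $0\le U_{k,*}\le\delta S^{-1}$, which proves (14) whatever the estimates are. Hence (7) holds, and so does (12).

The $H_\tau$ do not all vanish, since the system is controllable and observable. Thus $\mathcal P\ge0$ is nonzero, and the largest eigenvalue of $\mathcal X^{-1}\mathcal P$ is positive. It is simple by assumption. The smoothness in Lemma 1 now turns (12) into $U_{k,*}-U=o(k^{-r})$. ∎

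**Remark 2.** Theorem 7 of [1] allows $\beta=0$ and prints the bounds as $(k+1)^{-\beta}I\le U_k\le\delta S^{-1}$. Our changes to that statement are necessary:

- For $\beta=0$, Theorem 4 gives $U_k\to U+\delta I$.
- The printed upper bound fails for $X=2I$, because $U_1\ge\delta I$.
- The printed lower bound fails for $\delta<1$ and $p\ge2$, because the least eigenvalue of $U_k$ is eventually $\delta k^{-\beta}$.

The convergence of the detector, which [1] asserts in its text, also follows. Put $\tilde\varphi_{-1,i}=0$ and $\tilde\varphi_{k,i}=\lambda_{k,i}\tilde\varphi_{k-1,i}+\Omega_{k,i}\phi_k$. Let $g_k$ be (3) with $\sum_i\tilde\varphi_{k-1,i}$, $\mathscr W_k$, $\mathscr U_k$ in place of $\gamma_{k-1}$, $\mathscr W$, $\mathscr U$.

**Corollary 1.** *In the setting of Theorem 4 with $0<\beta<1$, almost surely $g_k$ is defined for all large $k$ and $g_k-g_k^{\rm opt}\to0$.*

*Proof.* Take $0<r<\min\{\beta,(1-\beta)/2\}$ and $\epsilon=r/3$, so that $U_k-U=o(k^{-r})$. The moment bound (15) below, with $s>1/\epsilon$, shows that $\sum_k k^{-\epsilon s}(\|\phi_k\|^s+\|y_k\|^s)$ has finite mean. Hence $\phi_k,y_k=O(k^\epsilon)$ almost surely.

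If $e_{k+1}=\rho_ke_k+O(k^a)$ and $\limsup|\rho_k|<1$, then $e_k=O(k^a)$. Indeed, $f_k=k^{-a}\|e_k\|$ eventually satisfies $f_{k+1}\le\rho f_k+c$ with $\rho<1$.

Write $\gamma_k=\sum_i\gamma_{k,i}$, where $\gamma_{k,i}=\lambda_i\gamma_{k-1,i}+\Omega_i\phi_k$ and $\gamma_{-1,i}=0$. Applying the last observation to each of the following sequences in turn gives

$$\gamma_{k,i}=O(k^\epsilon),\qquad \tilde\varphi_{k,i}-\gamma_{k,i}=O(k^{\epsilon-r}),\qquad \mathscr U_{k,ij}-\frac{\Omega_iU\Omega_j^T}{1-\lambda_i\lambda_j}=O(k^{-r}).$$

By (8), the fractions sum to $\mathscr U$. Together with Theorem 3, this shows that both inverses in $g_k$ eventually exist and have errors $O(k^{-r})$. Therefore $g_k-g_k^{\rm opt}=O(k^{2\epsilon-r})\to0$. ∎

## V. Conclusion

Under Assumptions 1 and 2 and for $0<\beta<1$, the convergence of the on-line watermark design follows from one averaging lemma, three conditional expectations, and the smoothness of the fitting and design maps. Theorems 1–4 use the Gaussian assumption only to bound fourth moments. They therefore also hold for independent centered $x_0,w_k,v_k,\zeta_k$ with the stated covariances and uniformly bounded fourth moments. Learning during an attack is not addressed.

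## Appendix A: Proof of Theorem 1

For sequences of random matrices, write

$$a_k\approx b_k\quad\text{if}\quad\frac1{k+1}\sum_{t=0}^k(a_t-b_t)=o(k^{-r})\ \text{ almost surely}.$$

This equivalence relation respects sums and multiplication by constants. Since $r<1$, it holds whenever $a_k-b_k=o(k^{-r})$ almost surely. By telescoping, $a_k\approx a_{k+1}$ whenever $a_k=o(k^{1-r})$ almost surely.

**Lemma 2.** *Let $z_k$ be $\mathcal F_k$-measurable real or complex matrices with $\mathbb E\|z_k\|^2\le c(k+1)^\beta$ for a constant $c$. Then $z_k\approx\mathbb E_kz_{k+d}$ for every fixed $d\ge1$.*

*Proof.* Since $2r+\beta<1$, we have $\sum_{k\ge1}k^{2r-2}\,\mathbb E\|z_k\|^2<\infty$. This has two consequences. First, $k^{r-1}z_k\to0$ almost surely, so $z_k\approx z_{k+1}$. Second, the partial sums of $\sum_{k\ge1}k^{r-1}(z_k-\mathbb E_{k-1}z_k)$ form a martingale bounded in $L^2$. They converge almost surely, and Kronecker's lemma gives $z_{k+1}\approx\mathbb E_kz_{k+1}$. This proves the case $d=1$.

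By Jensen's inequality, the sequence $\mathbb E_kz_{k+d}$ also satisfies the hypothesis. Applying the case $d=1$ to it gives $\mathbb E_kz_{k+d}\approx\mathbb E_kz_{k+d+1}$, and induction finishes the proof. ∎

By (7), $\|\phi_k\|$ is at most a constant times $\|\zeta_k\|$. Also $x_k=A^kx_0+\sum_{t<k}A^{k-1-t}(B\phi_t+w_t)$ and $\sum_t\|A^t\|<\infty$. The triangle inequality in $L^s$ therefore gives

$$\sup_k\mathbb E\big(\|\phi_k\|^s+\|x_k\|^s+\|y_k\|^s\big)<\infty\qquad(1\le s<\infty). \tag{15}$$

The four theorems need only $s=4$.

*Proof of Theorem 1.* Let $z_k=y_k\phi_{k-\tau-1}^TU_{k-\tau-1}^{-1}$ for $k>\tau$, and $z_k=0$ otherwise. By (7),

$$\|U_t^{-1}\phi_t\|^2=\zeta_t^TU_t^{-1}\zeta_t\le(t+1)^\beta\,\zeta_t^T\underline M^{-1}\zeta_t .$$

So (15) and the Cauchy–Schwarz inequality give $\mathbb E\|z_k\|^2\le c(k+1)^\beta$.

Multiply the identity

$$y_{k+\tau+1}=CA^{\tau+1}x_k+\sum_{j=0}^{\tau}CA^{\tau-j}(B\phi_{k+j}+w_{k+j})+v_{k+\tau+1}$$

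on the right by $\phi_k^T$ and apply $\mathbb E_k$. The term with $x_k$ vanishes because $\mathbb E_k\phi_k=0$. The noise terms vanish by independence. The terms with $\phi_{k+j}$, $j\ge1$, vanish on conditioning first on $\mathcal F_{k+j}$. Only $H_\tau U_k$ remains. Lemma 2 now gives

$$z_k\approx\mathbb E_kz_{k+\tau+1}=H_\tau U_kU_k^{-1}=H_\tau,$$

which is the assertion. ∎

## Appendix B: Proof of Theorem 3

By (1) and (2),

$$\mathbb E_k(x_{k+1}x_{k+1}^T-\Sigma)=A(x_kx_k^T-\Sigma)A^T+BU_kB^T.$$

The matrices $Z_{k,ij}=C_i(x_kx_k^T-\Sigma)C_j^T$ have bounded second moments by (15). Lemma 2 with $d=1$ and (8) give

$$Z_{k,ij}\approx\lambda_i\lambda_jZ_{k,ij}+\Omega_iU_k\Omega_j^T. \tag{16}$$

The estimator satisfies the same relation. By (7) and Theorems 1 and 2, on almost every path the forcing term in (11) is bounded and the multiplier tends to $\lambda_i\lambda_j$, whose modulus is less than one. Hence $\mathscr U_{k,ij}$ is bounded. Replacing the estimated modes in (11) by the true ones thus changes its right side by $o(k^{-r})$, and so

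$$\mathscr U_{k,ij}\approx\mathscr U_{k+1,ij}\approx\lambda_i\lambda_j\mathscr U_{k,ij}+\Omega_iU_k\Omega_j^T. \tag{17}$$

Subtract (16) from (17). The term containing $U_k$ cancels, and division by $1-\lambda_i\lambda_j$ leaves $\mathscr U_{k,ij}\approx Z_{k,ij}$. Summing over $i$ and $j$ gives

$$\mathscr U_k\approx Cx_kx_k^TC^T-C\Sigma C^T.$$

Finally, $z_k=y_ky_k^T-Cx_kx_k^TC^T$ has bounded second moments by (15), and $\mathbb E_kz_{k+1}=R$. Lemma 2 gives $y_ky_k^T\approx Cx_kx_k^TC^T+R$. Therefore

$$y_ky_k^T-\mathscr U_k\approx C\Sigma C^T+R=\mathscr W,$$

which is the assertion. ∎

## References

[1] H. Liu, J. Yan, Y. Mo, and K. H. Johansson, "An on-line design of physical watermarks," arXiv:1809.05299, 2018.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf. on Communication, Control, and Computing*, 2009.

[3] Y. Mo, R. Chabukswar, and B. Sinopoli, "Detecting integrity attacks on SCADA systems," *IEEE Trans. Control Syst. Technol.*, vol. 22, no. 4, 2014.

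[4] Y. Mo, S. Weerakkody, and B. Sinopoli, "Physical authentication of control systems," *IEEE Control Syst. Mag.*, vol. 35, no. 1, 2015.

[5] H. Liu, Y. Mo, J. Yan, L. Xie, and K. H. Johansson, "An online approach to physical watermark design," *IEEE Trans. Autom. Control*, vol. 65, pp. 3895–3902, 2020; arXiv:1911.01868.

[6] Y. Lu and Y. Mo, "Safe linear-quadratic dual control with almost sure performance guarantee," arXiv:2103.13278, 2021.

[7] Y. S. Chow, "On a strong law of large numbers for martingales," *Ann. Math. Statist.*, vol. 38, 1967.

[8] R. Lyons, "Strong laws of large numbers for weakly correlated random variables," *Michigan Math. J.*, vol. 35, 1988.

[9] D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probab.*, vol. 3, 1975.

[10] T. W. Anderson and J. B. Taylor, "Strong consistency of least squares estimates in dynamic models," *Ann. Statist.*, vol. 7, no. 3, pp. 484–489, 1979.

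[11] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
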